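\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Why Does It Pay to Brag? On Fair Credit and the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A creator chooses one of finitely many ways to obtain a result, and its value is divided into nonnegative credits for her and for earlier contributors. For rules defined on all normalized monotone value functions, with at least two ways and two players, Doron-Arad and Mossel proved that incentive compatibility and nullity force credit to depend on the ways not chosen, whereas efficiency and submodularity forbid this. We give a shorter proof of their full theorem, including its consequence that the creator may strictly prefer an arbitrarily small fraction of the optimal welfare. The first half is one chain of inequalities on their example. The second half is a union bound over the possible ways. For efficient rules, this union bound is also necessary for credit to ignore the ways not chosen.
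\end{abstract}

An author who needs a lemma can quote it from a colleague or prove it again herself. A programmer who needs a parser can import one or write her own. The first option may serve the community better, while the second leaves more of the credit with the creator. Can a fair way of dividing credit remove this temptation, perhaps by taking into account what she could have done instead?

Doron-Arad and Mossel~\cite{DM2026} extended the model of Shapley~\cite{Shapley1953} to study this question. Their answer is negative when fairness means efficiency, nullity, and submodularity. In this note, we shorten their proof. A value function is the pointwise maximum of its restrictions to the individual constructions, so submodular nonnegative credit obeys a union bound over these restrictions. Under efficiency only the realized term survives, and the bound is tight. We first describe earlier work, then recall the model and give the proof.

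\subsection*{Related work}
The theorem is from~\cite{DM2026}, which contains the only earlier proof we know. That proof is already elementary, so the simplification is a modest one. We keep its example and its two uses of efficiency: zero welfare means zero credit, and comparable credit vectors with equal totals coincide. The difference is in how submodularity enters. The argument in~\cite{DM2026} introduces a complementary function $v-v_r$, verifies that it is a value function, computes its maximum and its minimum with $v_r$, and evaluates the rule on that minimum. The union bound replaces these steps. It involves only the restrictions that already appear in the definition of counterfactual dependence, and no minimum is computed. In exchange, it applies submodularity once per counterfactual construction rather than once in total; with exactly two constructions, the two decompositions agree. For the incentive half, we exhibit the dependence directly instead of arguing by contraposition.

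The equality version of the submodularity axiom is the transfer axiom, introduced by Dubey~\cite{Dubey1975} for monotone simple games. An analogous independence phenomenon appears in additive cost sharing, where shares ignore the costs of demands beyond the actual ones~\cite{FM1999}. The union bound is Boole's inequality, used here as it is used to discard null sets in measure theory. Our proofs do not invoke any result of these works.

\subsection*{Model and Definitions}
We use the model of~\cite{DM2026}. The players are $N=\{0,1,\ldots,n\}$, where $n\ge1$ and player $0$ is the \emph{creator}. She picks a \emph{realized} construction $r$ from a finite set $X$. A \emph{value function} is a map $v:2^N\times X\to\mathbb R_{\ge0}$ such that each $v(\cdot,x)$ vanishes at $\varnothing$ and is nondecreasing under inclusion. Write $\mathcal V$ for the set of value functions. The \emph{social welfare} of $x$ is $v(N,x)$, and the \emph{restriction} of $v$ to $x$ is
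\[
(\forall S\subseteq N)\,(\forall y\in X)\qquad v_x(S,y)=v(S,y)\mathbf 1_{\{y=x\}}.
\]
The set $\mathcal V$ is closed under restriction, pointwise maximum $\vee$, and pointwise minimum $\wedge$. Player $i$ is \emph{influential} for $v$ if $v(S\cup\{i\},x)>v(S,x)$ for some $S\subseteq N$ and $x\in X$.

\paragraph{Axioms.}
A \emph{credit rule} assigns a vector $\phi(v,r)\in\mathbb R_{\ge0}^N$ to each $v\in\mathcal V$ and $r\in X$. Vectors are compared coordinate by coordinate. \emph{Nullity}, \emph{efficiency}, and \emph{submodularity} require, respectively, that for all $v,w\in\mathcal V$ and $r\in X$,
\begin{gather}
\phi_i(v,r)=0\quad\text{for every $i$ who is not influential for $v$},\tag{N}\\
\sum_{i\in N}\phi_i(v,r)=v(N,r),\tag{E}\\
\phi(v\vee w,r)+\phi(v\wedge w,r)\le\phi(v,r)+\phi(w,r).\tag{SM}
\end{gather}

\paragraph{Incentive compatible credit.}
A rule is \emph{incentive compatible} if, for every $v\in\mathcal V$ for which the creator is influential,
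\begin{equation}\tag{IC}
\arg\max_{r\in X}\phi_0(v,r)\subseteq\arg\max_{r\in X}v(N,r).
\end{equation}

\paragraph{Counterfactual dependence.}
A rule is \emph{counterfactual-independent} if $\phi(v,r)=\phi(v_r,r)$ for all $v\in\mathcal V$ and $r\in X$. Otherwise it is \emph{counterfactual-dependent}.

\subsection*{Results}
Parts (1) and (2) below form Theorem~1 of~\cite{DM2026}. Together they show that no rule satisfies (E), (SM), (N), and (IC) when $|X|\ge2$. Part (3) is the quantitative strengthening stated there after the theorem.

\begin{theorem}[Doron-Arad and Mossel]\label{thm:main}
Let $|X|\ge2$.
\begin{enumerate}
\item A credit rule with \textnormal{(IC)} and \textnormal{(N)} is counterfactual-dependent.
\item A credit rule with \textnormal{(E)} and \textnormal{(SM)} is counterfactual-independent.
\item Given $\varepsilon>0$, one can choose $u\in\mathcal V$ and $b\in X$ so that the creator is influential for $u$, we have $0<u(N,b)<\varepsilon\max_{r\in X}u(N,r)$, and every credit rule $\phi$ with \textnormal{(E)}, \textnormal{(SM)}, and \textnormal{(N)} has
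\begin{align*}
\arg\max_{r\in X}\phi_0(u,r)&=\arg\min_{r\in X}u(N,r)=\{b\},\\
\arg\min_{r\in X}\phi_0(u,r)&=\arg\max_{r\in X}u(N,r)=X\setminus\{b\}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), fix $b\in X$ and $0<\delta<1$, and define $u\in\mathcal V$, as in~\cite{DM2026}, by
\[
u(S,b)=\delta\mathbf 1_{\{0\in S\}},\qquad
u(S,x)=\mathbf 1_{\{1\in S\}}\quad(x\ne b).
\]
The creator is influential for $u$, and each $u_r$ has exactly one influential player: $0$ if $r=b$, and $1$ otherwise. Let $r$ maximize $\phi_0(u,\cdot)$. Since $b$ does not maximize welfare, (IC) says that it does not maximize $\phi_0(u,\cdot)$. Hence $r\ne b$ and, using (N) for the equality,
\[
\phi_0(u,r)>\phi_0(u,b)\ge0=\phi_0(u_r,r).
\]

For (2), let $v\in\mathcal V$ and $r\in X$. As credit is nonnegative, (SM) bounds the credit for a maximum of two value functions by the sum of their credits. Applying this repeatedly to $v=\bigvee_{x\in X}v_x$ gives the union bound
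\begin{equation}\tag{U}
\phi(v,r)\le\sum_{x\in X}\phi(v_x,r).
\end{equation}
By (E), each term with $x\ne r$ is a nonnegative vector of total $v_x(N,r)=0$, so it vanishes. Thus $\phi(v,r)\le\phi(v_r,r)$. By (E), both vectors have total $v(N,r)$, so they are equal.

For (3), take $u$ with $\delta<\min\{1,\varepsilon\}$. By (2), $\phi(u,r)=\phi(u_r,r)$, and by (N) and (E) this vector gives all of $u(N,r)$ to the one influential player of $u_r$. So the creator receives $\delta$ at $b$ and $0$ elsewhere, while the welfare is $\delta$ at $b$ and $1$ elsewhere.
\end{proof}

The theorem covers additive rules as well: if $\phi(v+w,r)=\phi(v,r)+\phi(w,r)$ always holds, then (SM) follows from $(v\vee w)+(v\wedge w)=v+w$.

\paragraph{The credit of the creator at constant welfare.}
The same example recovers Corollary~1 of~\cite{DM2026}.

\begin{corollary}
Let $|X|\ge2$ and $b\in X$. There is $u\in\mathcal V$ with welfare $1$ at every construction such that every credit rule $\phi$ with \textnormal{(E)}, \textnormal{(SM)}, and \textnormal{(N)} has $\phi_0(u,r)=\mathbf 1_{\{r=b\}}$ for all $r\in X$.
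\end{corollary}

\begin{proof}
The computation of the credits in the proof of (3) is valid for every $\delta>0$. Take $\delta=1$.
\end{proof}

\paragraph{Weakening submodularity.}
The proof used (SM) only to obtain (U). Hence Theorem~\ref{thm:main} remains true when (SM) is replaced by the requirement that (U) hold for all $v$ and $r$. In part (2), this requirement cannot be weakened further.

\begin{observation}
A credit rule with \textnormal{(E)} is counterfactual-independent if and only if it satisfies \textnormal{(U)} for all $v\in\mathcal V$ and $r\in X$.
\end{observation}

\begin{proof}
Sufficiency was shown in the proof of (2). Conversely, if $\phi(v,r)=\phi(v_r,r)$, then the left side of (U) is one of the nonnegative terms on its right side.
\end{proof}

Condition (U) is strictly weaker than (SM), even under (E) and (N). To see this, adapt the equal-division rule of~\cite{DM2026} by splitting $v(N,r)$ equally among the players who are influential for $v_r$. If there are none, then $v(N,r)=0$ and everyone receives $0$. This rule satisfies (E) and (N) and is counterfactual-independent, so it satisfies (U). Now let $v(S,x)=2\cdot\mathbf 1_{\{0\in S\}}$ and $w(S,x)=\mathbf 1_{\{1\in S\}}$. Player $1$ receives $1$ under $v\vee w$ and $1/2$ under $v\wedge w$, but $0$ under $v$ and $1$ under $w$. Thus (SM) fails.

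\end{document}
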